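# A short proof of local convergence for a parametric family of three-step methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maroju, Magreñán, Sarría and Kumar studied two three-step methods, depending on a parameter $\theta$, near a zero at which the Fréchet derivative is invertible. They assumed this derivative to be Lipschitz continuous. We give a shorter proof of their local convergence theorems under the same assumptions. Each substep is an affine combination of the current iterate and values of a chord map, so one lemma on that map yields both the error bounds and the uniqueness of the solution. The proof works for every $0<\theta<2$ and gives the radius of convergence in closed form. Whenever their radius exists, ours is larger, and our error bounds are at least as sharp on their ball. We also cover the interval $2-\sqrt2<\theta\le 2\sqrt2-2$, which belongs to their statement but on which their majorant functions yield no ball.

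**Keywords** Local convergence · Banach spaces · Chord map · Center-Lipschitz condition · Convergence ball

**Mathematics Subject Classification** 65J15 · 47J25 · 65H10

## 1 Introduction

Integral equations, boundary value problems and nonlinear systems can often be written as

$$F(x)=0, \tag{1}$$

where $X$ and $Y$ are Banach spaces, $D\subseteq X$ is open and convex, and $F:D\to Y$ is Fréchet differentiable. Such equations are usually solved by iteration. A semilocal analysis of an iteration starts from data at the initial point. A local analysis, which is our subject, starts from a solution $\beta$ and looks for a ball around it in which every starting point is admissible.

Local results for Newton's method under Lipschitz and center-Lipschitz conditions were obtained by Wang [1] and by Wang and Li [2]. Multistep methods are treated, for instance, in [3, 4]. Maroju, Magreñán, Sarría and Kumar [5] considered the scheme

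$$
\begin{cases}
y_n=x_n-\theta F'(x_n)^{-1}F(x_n),\\
z_n=x_n-\theta^{-2}F'(x_n)^{-1}\big((\theta^2+\theta-1)F(x_n)+F(y_n)\big),\\
x_{n+1}=z_n-F'(x_n)^{-1}F(z_n),
\end{cases}\tag{2}
$$

and the variant that keeps $y_n$ and $z_n$ but ends with

$$x_{n+1}=z_n-F'(y_n)^{-1}F(z_n). \tag{3}$$

They call these the fourth and the fifth order method. The first two substeps come from Ezquerro and Hernández [6], and a semilocal analysis of (2) is due to Romero [7].

The main theorem of [5] asserts, for $2-\sqrt2<\theta<2$ and Lipschitz continuous $F'$, convergence in a ball, an error bound for each substep, and uniqueness of the solution. Its proof bounds the residuals, makes a separate estimate for each substep, and locates the radius by three successive applications of the intermediate value theorem. Uniqueness is proved by a further argument.

We replace these steps by one lemma and one identity. For the chord map $T_wu=u-F'(w)^{-1}F(u)$, and with $T=T_{x_n}$, method (2) reads

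$$y_n=(1-\theta)x_n+\theta\,Tx_n,\qquad z_n=(1-\theta^{-2})\,Tx_n+\theta^{-2}\,Ty_n,\qquad x_{n+1}=Tz_n .$$

Since $T$ moves nearby points towards $\beta$, the error bounds follow from the triangle inequality.

The estimate for the chord map is of a classical kind [8]. Its center-Lipschitz form for a Newton step is in [2], and the uniqueness radius is that of [1]. The closest work is by Saxena and Jaiswal [9, Theorem 5.2] and by Saxena, Jaiswal and Pardasani [10, Theorem 5.2]. They apply such estimates at successive substeps, and [10] covers method (3) for $\theta=1$. The formula for $z_n$ above is a rewriting of the construction in [6]. Our contribution is to use it to reduce both methods, for all $0<\theta<2$, to that single estimate.

Sections 2 and 3 prove the local convergence of methods (2) and (3). Section 4 checks that the radii and bounds of [5] are recovered. Section 5 gives examples and Section 6 concludes.

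## 2 Local convergence of method (2)

We assume that there are $\beta\in D$ and $M,M_0>0$ such that, for all $x,y\in D$,

$$F(\beta)=0,\qquad F'(\beta)\text{ has a bounded inverse}, \tag{4}$$

$$\|F'(\beta)^{-1}(F'(x)-F'(y))\|\le M\|x-y\|, \tag{5}$$

$$\|F'(\beta)^{-1}(F'(x)-F'(\beta))\|\le M_0\|x-\beta\|. \tag{6}$$

These are the hypotheses in the form used in the proofs of [5]. In the displayed hypotheses of that paper, $F'(\beta)^{-1}$ is printed on the right. That version implies (5) and (6) with the constants multiplied by $\|F'(\beta)\|\,\|F'(\beta)^{-1}\|$.

Put $L=\min\{M_0,M\}$. Taking $y=\beta$ in (5) shows that (6) holds with $L$ in place of $M_0$. For $0\le t<1/L$ let

$$c(t)=\frac{3Lt}{2(1-Lt)},\qquad b(t)=\frac{\min\{M,3L\}\,t}{2(1-Lt)},$$

so that $b\le c\le 3b$. For $0<\theta<2$ define the increasing functions

$$q_1=|1-\theta|+\theta b,\qquad q_2=\theta^{-2}\big(|1-\theta^2|\,b+c\,q_1\big),\qquad q_3=c\,q_2 .$$

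The radius $r$ is the solution of $c(r)=\kappa$, where $\kappa\in(0,1]$ is given below:

$$
\begin{aligned}
\kappa&=\frac{\theta^2}{2-\theta^2}, & r&=\frac{2\theta^2}{(6-\theta^2)L} &&\text{if } 0<\theta\le1,\\[2pt]
\kappa&=\frac{2-\theta}{\theta}, & r&=\frac{2(2-\theta)}{(4+\theta)L} &&\text{if } 1\le\theta<2 .
\end{aligned}\tag{7}
$$

Replacing $F$ by $F'(\beta)^{-1}F(\beta+\cdot)$ translates the iterates by $-\beta$ and preserves $M$ and $M_0$. In Lemma 1 and in the proofs of Theorems 1 and 2 we therefore take $Y=X$, $\beta=0$ and $F'(0)=I$.

**Lemma 1** *Assume (4)–(6). Let $u,w\in D$ with $\|w\|\le t<1/L$. Then $F'(w)$ is invertible, and $T_wu=u-F'(w)^{-1}F(u)$ satisfies*

$$\|T_wu\|\le\frac{L\,(t+\|u\|/2)}{1-Lt}\,\|u\|. \tag{8}$$

*In particular, $\|T_wu\|\le c(t)\|u\|$ if $\|u\|\le t$. Moreover, $\|T_ww\|\le b(t)\|w\|$.*

*Proof* Since $\|F'(w)-I\|\le Lt<1$, the Neumann series gives $\|F'(w)^{-1}\|\le 1/(1-Lt)$. As $F(0)=0$ and $D$ is convex,

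$$T_wu=F'(w)^{-1}\int_0^1\big(F'(w)-F'(su)\big)u\,ds .$$

Comparing both derivatives with $I$ gives $\|F'(w)-F'(su)\|\le L(t+s\|u\|)$, and (8) follows. If $u=w$, then (5) also bounds this norm by $M(1-s)t$. The smaller of the two resulting estimates is $b(t)\|w\|$. □

**Theorem 1** *Assume (4)–(6), let $0<\theta<2$, and let $0\le\rho<r$ with $\overline B(\beta,\rho)\subseteq D$. For every $x_0\in\overline B(\beta,\rho)$, method (2) is well defined, the points $x_n,y_n,z_n$ stay in $\overline B(\beta,\rho)$, and $x_n\to\beta$. With $e_n=\|x_n-\beta\|$ we have*

$$\|y_n-\beta\|\le q_1(e_n)e_n,\qquad \|z_n-\beta\|\le q_2(e_n)e_n,\qquad e_{n+1}\le q_3(e_n)e_n, \tag{9}$$

*where $q_i(e_n)\le q_i(\rho)<1$ for $i=1,2,3$. Furthermore, $\beta$ is the only solution of (1) in $D\cap B(\beta,2/L)$.*

*Proof* On $[0,r)$ we have $b\le c<\kappa\le1$. Hence

$$
\begin{aligned}
q_1&\le1-\theta+\theta c<1, & q_2&\le\theta^{-2}(2-\theta^2)\,c<1 &&\text{if }\theta\le1,\\
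q_1&\le\theta-1+\theta c<1, & q_2&\le c<1 &&\text{if }\theta\ge1,
\end{aligned}
$$

and $q_3=cq_2<1$ in both cases.

Suppose that $e_n\le\rho$. Put $T=T_{x_n}$ and $d=F'(x_n)^{-1}F(x_n)$, and evaluate $b,c,q_i$ at $e_n$. Since $Tx_n=x_n-d$, we have $y_n=(1-\theta)x_n+\theta Tx_n$. Lemma 1 gives $\|y_n\|\le q_1e_n\le e_n$, so $y_n\in D$. Next,

$$(\theta^2-1)\,Tx_n+Ty_n=\theta^2x_n-(\theta^2+\theta-1)\,d-F'(x_n)^{-1}F(y_n)=\theta^2z_n .$$

By Lemma 1, $\|Tx_n\|\le be_n$ and $\|Ty_n\|\le cq_1e_n$. Thus $\|z_n\|\le q_2e_n\le e_n$, so $z_n\in D$. Finally,

$$e_{n+1}=\|Tz_n\|\le c\|z_n\|\le q_3e_n\le\rho .$$

By induction, (9) holds for all $n$, and $e_n\le q_3(\rho)^ne_0\to0$.

If $\alpha\in D$ and $F(\alpha)=0$, then $\alpha=T_0\alpha$. Inequality (8) with $w=0$ and $t=0$ gives $\|\alpha\|\le\frac L2\|\alpha\|^2$. Hence $\alpha=0$ or $\|\alpha\|\ge2/L$. □

**Remark 1** Apart from the continuity of $F'$, condition (5) is needed only to improve $c$ to $b$. If $F'$ is continuous and only (4) and (6) hold, the same proof works with $L=M_0$ and $b=c$.

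## 3 Local convergence of method (3)

Lemma 1 allows the derivative to be taken at any point of the ball, so no new estimate is needed.

**Theorem 2** *Under the hypotheses of Theorem 1, all its conclusions hold for method (3), with the same radius and the same functions $q_1,q_2,q_3$.*

*Proof* The first two substeps are unchanged, so $e_n\le\rho$ implies the first two bounds in (9). In particular, $\|y_n\|\le e_n$ and $\|z_n\|\le e_n$. Lemma 1 with $w=y_n$ and $t=e_n$ shows that $F'(y_n)$ is invertible and that

$$e_{n+1}=\|T_{y_n}z_n\|\le c(e_n)\|z_n\|\le q_3(e_n)e_n .$$

The induction and the uniqueness argument are as before. □

**Remark 2** Since $q_3(t)=O(t^2)$, both methods converge at least cubically under these hypotheses. For $\theta=1$ we have $q_1=b$ and $q_2=cb$, so $e_{n+1}=O(e_n^4)$. In this case we may take $t=b(e_n)e_n$ in the last proof, which gives $e_{n+1}=O(e_n^5)$ for method (3).

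## 4 Comparison with the earlier radii and bounds

This section is not used in the proofs above. It verifies that the shorter argument loses nothing in the constants. Write $\delta=|1-\theta|$. The functions used in [5] are

$$g_1=\frac{Mt/2+\delta(1+M_0t)}{1-M_0t},\qquad
g_2=\frac{Mt/2+\theta^{-2}\big(\delta(1+M_0t)+(1+M_0t\,g_1)\,g_1\big)}{1-M_0t},$$

$$g_3=\Big(1+\frac{1+M_0t\,g_2}{1-M_0t}\Big)g_2,\qquad
g_4=\Big(1+\frac{1+M_0t\,g_2}{1-M_0t\,g_1}\Big)g_2 .$$

We consider them for those $t\ge0$ at which their denominators are positive. The last substep is bounded by $g_3$ in method (2) and by $g_4$ in method (3).

**Proposition 1** *Let $1/2\le\theta<2$ and $j\in\{3,4\}$, and let $t$ lie in the domain of $g_j$.*

(i) *If $t<r$, then $q_1(t)\le g_1(t)$, $q_2(t)\le g_2(t)$ and $q_3(t)\le g_j(t)$.*

(ii) *If $g_j(t)\le1$, then $t<r$.*

*Proof* Since $L\le M_0$, the definitions give

$$g_1=\delta+\frac{Mt/2+2\delta M_0t}{1-M_0t}\ge\delta+(1+\delta)b,\qquad g_2\ge b+\frac{\delta+g_1}{\theta^2},\qquad g_j\ge2g_2. \tag{10}$$

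(i) As $\theta\le1+\delta$, we have $q_1\le g_1$. For $\theta\ge1/2$ we have $|1-\theta^2|\le\theta^2+\delta$. Together with $b\le c<1$, this gives

$$q_3\le q_2\le b+\theta^{-2}(\delta+q_1)\le g_2\le g_j .$$

(ii) By (10), $g_2\le1/2$ and $g_1\ge\delta+b$, so $2(1+\theta^2)b\le\theta^2-4\delta$. Using $1+\theta^2\ge2\theta$ and $c\le3b$, we get

$$c\le\frac34\cdot\frac{\theta^2-4\delta}{\theta}.$$

If $\theta\ge1$, the last fraction equals $(2-\theta)^2/\theta\le\kappa$. If $\theta\le1$, it is at most

$$1-4\delta\le1-\frac{2(1+\theta)\delta}{2-\theta^2}=\kappa .$$

Thus $c(t)<\kappa=c(r)$, and so $t<r$. □

Now $g_3(0)=g_4(0)=4\delta/\theta^2$. For $0<\theta<2$, this number is less than $1$ exactly when $\theta>2\sqrt2-2$. The range stated in [5] therefore splits into two parts.

*The case $2\sqrt2-2<\theta<2$.* The radius $\rho^*$ of [5] is the smallest positive root of $g_j=1$, and it is chosen so that $g_1,g_2,g_j<1$ on $[0,\rho^*)$. By (ii), $\rho^*<r$. Hence Theorems 1 and 2 apply with $\rho=\rho^*$ whenever $\overline B(\beta,\rho^*)\subseteq D$. By (i), they give the bounds of [5]:

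$$\|y_n-\beta\|\le g_1(e_n)e_n,\qquad\|z_n-\beta\|\le g_2(e_n)e_n,\qquad e_{n+1}\le g_j(e_n)e_n .$$

Each right-hand side is strictly less than $e_n$ when $0<e_n<\rho^*$.

*The case $2-\sqrt2<\theta\le2\sqrt2-2$.* Here $g_j(t)\ge g_j(0)\ge1$, so the inequality $g_j(e_n)e_n<e_n$ asserted in [5] cannot hold with these functions. Theorems 1 and 2 establish the statement with the smaller functions $q_i$ and any radius $\rho<r$.

In both cases our uniqueness region contains that of [5], since $2/L\ge2/M_0$.

## 5 Numerical examples

The first three examples are taken from [5]. In each of them, $D$ is the open unit ball of the maximum norm, $\beta=0$ and $L=M_0$.

**Example 1** On $\mathbb R^3$, let $F(x,y,z)=\big(e^x-1,\ \tfrac{e-1}{2}y^2+y,\ z\big)$. Then $M_0=e-1$ and $M=e$.

**Example 2** On $C[0,1]$, let $F(x)(s)=x(s)-5\int_0^1 s\tau\,x(\tau)^3\,d\tau$. Then $M_0=7.5$ and $M=15$.

**Example 3** On $\mathbb R^2$, let $F(x,y)=\big(\sin x,\ \tfrac13(e^y+2y-1)\big)$. We may take $M_0=M=1$.

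**Table 1** The radius $r$ from (7), truncated to four decimals. The larger of the two radii reported in [5] is shown in parentheses.

| Example | $\theta=0.7$ | $\theta=0.9$ | $\theta=1$ | $\theta=1.5$ |
|---|---|---|---|---|
| 1 | 0.1035 (none) | 0.1816 (0.0498) | 0.2327 (0.1185) | 0.1058 (0.0119) |
| 2 | 0.0237 (none) | 0.0416 (0.0098) | 0.0533 (0.0230) | 0.0242 (0.0024) |
| 3 | 0.1778 (none) | 0.3121 (0.1107) | 0.4000 (0.2724) | 0.1818 (0.0243) |

**Example 4** For $F(x)=x$ we have $y_0=(1-\theta)x_0$. The first substep can therefore be guaranteed to reduce the error only if $0<\theta<2$, so the parameter range in Theorems 1 and 2 cannot be enlarged.

## 6 Conclusions

Under conditions (4)–(6) and for $0<\theta<2$, the local convergence of methods (2) and (3) follows from one lemma on the chord map, once the substeps are written as affine combinations. The same lemma gives uniqueness. The radius is explicit and is largest at $\theta=1$, where it equals $2/(5L)$. The results contain those of [5] wherever the radii of that paper exist, and they supply a convergence ball on the rest of its stated parameter range.
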